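# Online Transfer Learning for Diagnosis with Regret Additive in Contexts and States

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly a diagnosis system can learn the best testing policy for every context by transferring data between contexts. Suppose that $C$ contexts fall into $K$ unknown groups, each with its own patient population, and that the diagnosis problem has $M$ state–action pairs. Learning each context separately incurs regret of order $\sqrt{CMT}$ over $T$ cases. We give an algorithm whose regret against the optimal context-specific policies is $\sqrt{(C+M)T}$ times a polynomial in $K$ and $\log(CMT)$. For fixed $K\ge2$ this is minimax optimal up to logarithmic factors. The groups may be arbitrarily close or rare, and may differ in both test results and costs. To our knowledge, such a bound was known only for bandits, where no test precedes the decision. The main step is a method that evaluates all policies in all contexts at once. We also prove that exploring each context on its own and pooling the data afterwards requires polynomially more cases.

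## Introduction

The right sequence of diagnostic tests depends on the patient's context, but a finely described context contains few patients. Xu, Sow, Turaga, and van der Schaar (2015) proposed to run a small library of source policies, group the contexts that respond alike, and build a target policy from the pooled data of each group. Their regret bound concerns the choice among source policies. It leaves open how much pooling helps in learning the optimal target policies.

The best one could hope for is to pay once for each context and once for each state–action pair. There are three obstacles. i) A context may supply far fewer cases than there are states. ii) Two groups may differ slightly in many states, so that only an unknown combination of actions tells them apart. Finding that combination seems to require the grouping, and the grouping seems to require the combination. iii) A rare group can hide inside a common one.

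We show that the additive cost is nevertheless attainable. Our method first builds a library of policies from a very small random part of the problem. This library is too weak to classify any single context, but its correlations across contexts suffice to explore a part twice as large. That part yields a stronger library, and so on. Strength and size grow at the same rate, so every doubling costs about the same number of cases.

## Related Work

One line of research learns testing policies online for a single population. Atan and van der Schaar (2016) obtain $\sqrt T$ regret when the cost of a decision is observed, as it is here. Chen and Al Kontar (2025) obtain the rate $T^{2/3}$ when it is not.

A second line transfers knowledge between sequential tasks. Brunskill and Li (2013) cluster Markov decision processes (MDPs), assuming separated models and long tasks. Agarwal et al. (2022) allow low-rank rewards but require common transition probabilities. Kwon et al. (2024) learn latent MDPs without separation, with sample complexity exponential in $K$.

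The closest work concerns context-lumpable bandits. With $M$ arms, Lee et al. (2023) prove regret $\tilde O(\sqrt{K^3(C+M)T})$, and Lu and Zhang (2026) improve this to the optimal $\tilde O(\sqrt{K(C+M)T})$. Treating diagnostic policies as arms would replace $M$ by the number of decision trees, which can be exponential in the number of states. Table 1 summarizes the comparison.

| | Sequential tests | Needs separation | Guarantee, omitting logarithms |
|---|---|---|---|
| Xu et al. | Yes | No | Competes with the best source policy |
| Separate learning | Yes | No | $\sqrt{CMT}$ |
| Brunskill and Li | Yes | Yes | Sample complexity for long tasks |
| Lu and Zhang | No | No | $\sqrt{K(C+M)T}$ |
| This paper | Yes | No | $\mathrm{poly}(K)\sqrt{(C+M)T}$ |

Table 1: Guarantees for transfer between contexts.

Our proofs borrow several tools:

- barycentric spanners (Awerbuch and Kleinberg 2004) and optimal design (Kiefer and Wolfowitz 1960);
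- products of independent batch averages (Kong et al. 2020) and sampling at several accuracies (Lee et al. 2023);
- median-based comparison of squared errors (Lugosi and Mendelson 2020);
- repeated halving (Cohen et al. 2015) and calibrated sampling weights (Deville and Särndal 1992);
- exploration weighted by estimated gaps (Simchi-Levi and Xu 2022).

The new ingredient is the chain of libraries, together with the proof that accuracy survives along it.

## Computer-aided Diagnosis System

Each case has a context, drawn independently from an unknown distribution on a set $X$ of size $C$. A patient is then drawn independently from the population of that context. The patient has a result for each test and a nonnegative cost for each state–action pair.

A state records the results revealed so far. An action is either a new test or a diagnosis, which closes the case. Tests reveal information without changing the patient. The system observes the results and costs of its own actions. The total cost of a case is at most 1.

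Call a state–action pair an *item*, and let $M$ be the number of items. A policy is a decision tree, which we identify with its set of items. Let $\Pi$ be any nonempty set of allowed policies, and ignore items that belong to none of them.

For $\ell=(\boldsymbol s,a)$, let $p_\ell(x)$ be the probability that a patient from context $x$ agrees with $\boldsymbol s$, multiplied by the expected cost of $\ell$ given this agreement. A patient reaches a node of a tree exactly when the patient agrees with its state. The expected cost of a policy is therefore
$$V_x(\pi)=\sum_{\ell\in\pi}p_\ell(x)\le1 .$$
Put $\Delta_x(\pi)=V_x(\pi)-\min_{\pi'\in\Pi}V_x(\pi')$ and $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta_{x_t}(\pi_t)$.

After each case we *charge* at most one of the items used, choosing each with probability equal to its realized cost. Under $\pi$, an item $\ell\in\pi$ is charged with probability $p_\ell(x)$. Our algorithms use no other feedback.

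We consider two assumptions, with $K$ known. The first implies the second.

**Assumption G (groups).** *The vectors $(p_\ell(x))_\ell$, $x\in X$, take at most $K$ distinct values.*

**Assumption R (rank).** *These vectors span a space of dimension at most $K$.*

Assumption R holds whenever every population is a mixture of $K$ unknown populations.

## Transfer Learning in Diagnosis

### Algorithm overview

A *sweep* consists of one case from each context, with the policies chosen at its start. We describe the algorithms in sweeps and handle random arrivals in the proof of Theorem 1.

Algorithm 1 alternates between grouping contexts and evaluating policies within each group. It uses $J=1+\lfloor\log_2T\rfloor$ and the factor $\Lambda$ of Theorem 2, taken at $n=T$ and $\delta=T^{-4}$.

> **Algorithm 1: Grouping and target policy construction**
>
> Initialize $U_x(\pi)=0$. For $j=0,1,2,\dots$:
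> 1. Set $\epsilon_j=24\sqrt{J\Lambda(C+KM)/(C2^j)}$ and $\tilde\Delta_x(\pi)=U_x(\pi)-\min_{\pi'}U_x(\pi')$. Group the contexts whose rows $U_x$ are equal.
> 2. For $i=0,\dots,j$, spend $2^{j-i}$ sweeps running the procedure of Theorem 2 in each group, on the policies with $\tilde\Delta_x(\pi)\le2^i\epsilon_j$.
> 3. Let $\hat V_x(\pi)$ be the estimate from the smallest $i$ that includes $\pi$. One exists because $2^j\epsilon_j\ge1$.
> 4. Replace $U$ by a table $U'$, with entries in $[0,1]$ and at most $K$ distinct rows, that minimizes $\sum_xd_x(U')$, where
> $$d_x(U')=\max_\pi\big(|U'_x(\pi)-\hat V_x(\pi)|-\tilde\Delta_x(\pi)/12\big)_+ .$$

The rest of this section describes the evaluation procedure for a target accuracy $\epsilon\in(0,1)$.

### Scores and libraries

For functions on $X$ write $\langle f,g\rangle=C^{-1}\sum_xf(x)g(x)$, with norm $\|\cdot\|$. Let $\mathcal F$ be the span of the functions $p_\ell$. Take an orthonormal basis $\phi_1,\phi_2,\dots$ of $\mathcal F$ and set $\Phi=(\sum_j\phi_j^2)^{1/2}$. Then
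$$|f(x)|\le\|f\|\,\Phi(x)\quad(f\in\mathcal F),\qquad\|\Phi\|\le\sqrt K.\tag{1}$$

Every finite set of vectors of rank at most $K$ contains a *spanner*: at most $K$ members that express all the others with coefficients in $[-1,1]$. A basis of maximal volume has this property, by Cramer's rule.

A *score* is a vector $u\in[-1,1]^M$ whose support lies inside some policy. Let $|u|$ be the size of its support and $\bar u$ the indicator of its support. Define
$$f_u=\sum_\ell u_\ell p_\ell,\qquad v_u=f_{\bar u}\le1,\qquad m(u)=\|v_u\| .$$
We call $m(u)$ the *mass* of $u$. To *read* $u$, run a policy containing its support and record $u_\ell$ for the charged item, or 0 if there is none. A reading at $x$ has mean $f_u(x)$ and second moment at most $v_u(x)$.

A *library* $B$ is a list of scores. Let $Z(B)$ be the set of its combinations with coefficients in $\{-1,0,1\}$. Let $Z_\Gamma(B)$ be the set of its combinations with coefficients of $\ell_1$-norm at most $\Gamma$. Combinations are stored with their coefficients, and $f$ extends to them linearly. Write $\mathrm{dist}(u,\mathcal H)=\min_{h\in\mathcal H}\|f_u-f_h\|$.

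For a large absolute integer $c_0$, set
$$L=\lceil\log_2(c_0KCM/\epsilon)\rceil,\qquad k=c_0KL,\qquad\delta_0=\frac1{c_0kL^2},\qquad t_0=\frac{4K^2L^2}{\delta_0},$$
$$\Gamma_0=(K+1)t_0\big(1+2\sqrt{K/\delta_0}\big),\qquad\Gamma=k(\Gamma_0+4+KL),$$
$$\tau=\frac{\epsilon}{54K^{3/2}L^2\Gamma_0},\qquad n^*=\frac{1+M/C}{\tau^2}.$$
The symbol $\lesssim$ hides a fixed polynomial in $K$ and $L$. These hidden factors are never multiplied across the stages below.

### Blocks and stages

A *scale* is a power of two $s\le M$. For each scale, choose a maximal collection $R_{s,0}$ of disjoint *blocks*, each consisting of $s$ items inside one policy. There are at most $M/s$ blocks, and every policy has fewer than $s$ items outside them. For $i<L$, form $R_{s,i+1}$ by retaining each block of $R_{s,i}$ independently with probability $1/2$.

A *stage* has a family $\mathcal W$ of scores, parameters $G,\nu,\eta$, and a *design*, which is a distribution over policies. Let $q_\ell$ be the probability that a policy drawn from the design contains $\ell$. Every stage satisfies
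$$\sum_{\ell:\,u_\ell\ne0}1/q_\ell\le G\qquad(u\in\mathcal W).\tag{2}$$

**Stage $(s,i)$.** The family consists of the scores supported on the blocks of $R_{s,i}$ with $|u|\le11s2^{-i}$. The design runs the policy of a uniformly chosen block of $R_{s,i}$. The parameters are
$$G=11s2^{-i}|R_{s,i}|,\qquad\nu=11K2^{-i},\qquad\eta=2^{-i}\tau .$$
If $\mathcal W=\{0\}$, the stage is skipped and its libraries are empty. Otherwise $G\ge1$.

**Final stage.** The family consists of all scores, with $G=M$, $\nu=1$, $\eta=\tau$ and $i=0$. The design maximizes $\sum_\ell\ln q_\ell$. Differentiating towards any single policy gives (2).

Within a stage, a score is *light* if $m(u)\le\nu$ and *admissible* if $m(u)\le43K\nu$. The learner does not know the masses.

### Library selection and policy evaluation

A *check* uses fresh cases to flag scores that the current library represents poorly. Lemmas 3 and 4 construct two checks. The *transfer check* compares the current library with an older one. The *block check* examines one block at a time. Below, $[b,w]$ is the estimate of $\langle f_b,f_w\rangle$ given by Lemma 1.

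> **Algorithm 2: Library selection, for a given stage and check**
>
> 1. Set $B=\emptyset$ and make all scores in $\mathcal W$ active.
> 2. Run the check. If it flags no active score, return $B$. Otherwise choose a flagged active score $u$.
> 3. Obtain fresh estimates $[\bar u,\cdot]$ and set $\hat m=\sqrt{[\bar u,\bar u]_+}$. If $\hat m\le40K\nu$, add $u$ to $B$. Otherwise deactivate every $u'$ with $[\bar u,\bar u']>5\nu\hat m$. Return to step 2.

> **Algorithm 3: Evaluation of all policies**
>
> 1. For each scale $s$, set $B_{s,L}=\emptyset$. For $i=L-1,\dots,0$, in stage $(s,i)$:
>    - select a library $E_{s,i}$ with the block check;
>    - select $B_{s,i}$ with the transfer check from $E_{s,i}\cup B_{s,i+1}$.
> 2. In the final stage, select $B$ with the transfer check from $\bigcup_sB_{s,0}$. The last check supplies a witness $h(\pi)\in Z(B)$ for the indicator of each policy.
> 3. Read each score of $B$ a total of $\lceil4k^2/(\delta_0\epsilon^2)\rceil$ times in every context. Obtain $\hat V_x(\pi)$ by combining the sample means with the coefficients of $h(\pi)$.

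## Theoretical Performance Evaluation

**Theorem 1 (regret).** *Under Assumption G, there is an algorithm that, for every distribution of contexts, satisfies*
$$\mathrm{Reg}(T)\le\mathrm{poly}\big(K,\log(CMT)\big)\sqrt{(C+M)T}.$$

**Theorem 2 (evaluation).** *Under Assumption R, for every $n\ge1$ and $\delta\in(0,1)$, there is a procedure that uses at most $n$ sweeps, runs only policies in $\Pi$, and with probability at least $1-\delta$ returns estimates satisfying*
$$\sum_{x\in X}\max_{\pi\in\Pi}\big|\hat V_x(\pi)-V_x(\pi)\big|^2\le\Lambda\,\frac{C+M}{n}.$$
*Here $\Lambda=c\,(K\ln(3CMn/\delta))^c$ for an absolute constant $c$.*

Assumption R is inherited by subsets of $X$ and $\Pi$, so Theorem 2 also applies to them.

### Learning regret bound

*Proof of Theorem 1, given Theorem 2.* We may assume $T\ge C$. First suppose that cases arrive in sweeps. Algorithm 1 makes at most $KJ^2\le T^3$ calls, where we take $K\le C$. All of them succeed with probability at least $1-1/T$.

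We claim that at the start of epoch $j$ there are numbers $\rho_x\ge0$, of average at most $\epsilon_j$, such that
$$|U_x(\pi)-V_x(\pi)|\le\Delta_x(\pi)/2+\rho_x\qquad\text{for all }x,\pi.\tag{3}$$
For $j=0$ take $\rho_x=1$. If (3) holds, the minima of $U_x$ and $V_x$ differ by at most $\rho_x$, so
$$\Delta_x\le2\tilde\Delta_x+4\rho_x,\qquad\tilde\Delta_x\le\tfrac32\Delta_x+2\rho_x.\tag{4}$$

Let $r_{x,i}$ be the largest estimation error at $x$ in the call with index $i$. Summing Theorem 2 over the groups shows that the average of $r_{x,i}^2$ is at most $2^i\epsilon_j^2/(576J)$. Also,
$$r_{x,i}\le\frac{2^i\epsilon_j}{24}+\frac{24\,r_{x,i}^2}{2^i\epsilon_j}.$$
The index used for $\pi$ satisfies $2^i\epsilon_j\le2\tilde\Delta_x(\pi)+\epsilon_j$. Hence $d_x(V)\le\epsilon_j/24+\sum_i24r_{x,i}^2/(2^i\epsilon_j)$, whose average is at most $\epsilon_j/12$.

The table $V$ is feasible in step 4, so $d_x(U')$ also has average at most $\epsilon_j/12$. By (4),
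$$|U'_x-V_x|\le\frac{\tilde\Delta_x}6+d_x(U')+d_x(V)\le\frac{\Delta_x}4+\Big(\frac{\rho_x}3+d_x(U')+d_x(V)\Big).$$
The bracket has average at most $\epsilon_j/2\le\epsilon_{j+1}$. This proves (3).

By (4), a sweep with index $i$ has regret at most $6\cdot2^iC\epsilon_j$. Epoch $j$ therefore costs at most $6J2^jC\epsilon_j$. Every epoch that begins has $C2^j\le2T$, so the total is $O(J^{3/2}\sqrt{\Lambda(C+KM)T})$.

Now let contexts arrive with probabilities $\mu_x$. Let $N_x(t)$ count the arrivals of $x$ by time $t$, and let $N_0$ be a large multiple of $\ln(2CT)$. At each time $t$ that is a power of two, the contexts that newly satisfy $N_x(t)\ge N_0$ form a class. Each class starts its own copy of Algorithm 1.

By Chernoff's bound, with probability at least $1-1/T$,
$$t\mu_x/2-N_0/4\le N_x(t)\le2t\mu_x+N_0/2$$
for all $x$ and all powers of two $t\le2T$. Then the probabilities within a class differ by a factor of at most 20. Moreover, each context has $O(N_0)$ cases while it belongs to no class, and these cost $O(CN_0)\le O(N_0\sqrt{CT})$ in total.

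A class completes a sweep when all its contexts have appeared. Surplus cases repeat the policy assigned to their context, and their data are discarded. By the coupon collector bound and Wald's identity, each context appears $O(\log2C)$ times per sweep in expectation. Summing over the at most $J$ classes proves the theorem. □

### Diagnosis confidence

We now prove Theorem 2. By Markov's inequality, each stage has $|R_{s,i}|\le2^{-i}M/(s\delta_0)$ except with probability $\delta_0$. In Lemmas 1–4 we fix the blocks and assume this bound, so that
$$G\lesssim4^{-i}M.\tag{5}$$

**Lemma 1 (correlations).** *Let $A\subseteq\mathcal W$ with $|A|\lesssim1$. Let $\mathcal B\subseteq Z_{3\Gamma}(A)$ be a known finite set with $\ln|\mathcal B|\lesssim1$. Using $\lesssim n^*$ sweeps, one can form estimates such that, with probability at least $1-\delta_0$,*
$$\big|[b,w]-\langle f_b,f_w\rangle\big|\le\eta\big(\|f_b\|+\|f_w\|\big)+\frac{\eta^2\sqrt{m_bm_w}}{43K\nu}\tag{6}$$
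*for all $b\in\mathcal B$ and all finite combinations $w\in Z_{3\Gamma}(\mathcal W)$. Here $m_b$ and $m_w$ are the largest masses of the scores used in $b$ and $w$.*

*Proof.* Read each $a\in A$ a total of $n$ times in every context, and write the vector of sample means as $y_a=f_a+\xi_a$. The coordinates of $\xi_a$ are independent and centered, with variances at most $v_a(x)/n\le1/n$. If $P$ is the orthogonal projection onto $\mathcal F$, then
$$\mathbb E\|P\xi_a\|^2\le\frac K{Cn},\qquad\mathbb E\langle\xi_a^2,\Phi\rangle\le\frac{\sqrt K\,m(a)}n .$$
Extend $y$ and $\xi$ linearly. By Markov's inequality for each $a$, with probability at least $1-\delta_0/2$ all $b\in\mathcal B$ satisfy $\|P\xi_b\|^2\lesssim1/(Cn)$ and $\langle\xi_b^2,\Phi\rangle\lesssim m_b/n$. Since $v_u\le\min\{1,m(u)\Phi\}$ by (1), every score $u$ then satisfies
$$\langle y_b^2,v_u\rangle\lesssim\|f_b\|^2+m_b\,m(u)/n.\tag{7}$$

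Keep the vectors $y_b$ fixed. Run $n$ sweeps with policies drawn independently from the design. For an item $\ell$ with $q_\ell>0$, add up $y_b(x)/(Cnq_\ell)$ over the cases in which $\ell$ is charged. This sum has mean $\langle y_b,p_\ell\rangle$ and variance at most
$$\sigma_{b,\ell}^2=\langle y_b^2,p_\ell\rangle/(Cnq_\ell).$$
Let $\hat\theta_{b,\ell}$ be its median over $O(\ln(M|\mathcal B|/\delta_0))$ repetitions. With probability at least $1-\delta_0/2$, all these medians are within $2\sigma_{b,\ell}$ of their targets.

Define $[b,w]=\sum_\ell w_\ell\hat\theta_{b,\ell}$. For $u\in\mathcal W$, Cauchy–Schwarz and (2) give
$$\big|[b,u]-\langle y_b,f_u\rangle\big|\le2\sqrt{G\langle y_b^2,v_u\rangle/(Cn)}.$$
Sum this over the scores in $w$ and apply (7). Also use $|\langle\xi_b,f_w\rangle|\le\|P\xi_b\|\|f_w\|$ and $G\ge1$. The left side of (6) is then
$$\lesssim\sqrt{\frac G{Cn}}\big(\|f_b\|+\|f_w\|\big)+\frac{\sqrt{G/C}}n\sqrt{m_bm_w}.$$
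By (5), the first coefficient is $\lesssim\eta\sqrt{n^*/n}$. The second is $\lesssim2^{-i}\tau^2n^*/n\lesssim(\eta^2/\nu)\,n^*/n$. A suitable $n\lesssim n^*$ gives (6). □

Call a check *sound* if, for a library $B$ of admissible scores, it flags no admissible $u$ with $\mathrm{dist}(u,Z(B))\le\eta_0$, where $\eta_0=\eta/(c_0L)$.

**Lemma 2 (selection).** *Suppose that every check is sound and that (6) holds in every execution of step 3. Then Algorithm 2 stops after at most $k+K$ checks. It returns fewer than $k$ scores, all admissible, and its last check flags no light score.*

*Proof.* Let $m=m(u)$ and $m'=m(u')$. Since $\eta\le\nu$, (6) gives
$$\big|[\bar u,\bar u']-\langle v_u,v_{u'}\rangle\big|\le\tfrac32\nu(m+m').$$
Taking $u'=u$ gives $|\hat m-m|\le3\nu$. Thus every added score is admissible.

If $u$ triggers deactivation, then $m\ge37K\nu$, and $m$ and $\hat m$ are within a factor $1.1$ of each other. A light $u'$ has $[\bar u,\bar u']\le4\nu m\le5\nu\hat m$, so it stays active.

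If a later score $u'$ also triggers deactivation, it survived this step. Therefore
$$0\le\frac{\langle v_u,v_{u'}\rangle}{mm'}\le\frac{7\nu}{m'}+\frac{3\nu}{2m}<\frac1K .$$
Any $K+1$ such vectors would have a strictly diagonally dominant normalized Gram matrix. This is impossible in $\mathcal F$, so there are at most $K$ deactivation steps.

Finally, suppose that $k$ scores are added. By soundness, the $2^k$ subset sums of their functions $f_u$ are more than $\eta_0$ apart: consider the last score on which two subsets differ. These sums lie in a ball of radius $k$ in $\mathcal F$. Comparing volumes gives
$$2^k\le(1+2k/\eta_0)^K=2^{O(KL)}.$$
The implied constant does not depend on $c_0$, because $L\ge\log_2c_0$. For large $c_0$ this is a contradiction. □

The next lemma replaces an old library by a new one. The error increases only additively, and the coefficients return to $\{-1,0,1\}$.

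**Lemma 3 (transfer check).** *Let $A\subseteq\mathcal W$ consist of $\lesssim1$ admissible scores. There is a check, using $\lesssim n^*$ sweeps, that with probability at least $1-\delta_0$ is sound and gives every unflagged light $u$ a witness $h\in Z(B)$ with*
$$\|f_u-f_h\|\le\mathrm{dist}(u,Z_\Gamma(A))+6\eta .$$

*Proof.* Choose $\mathcal H\subseteq Z_\Gamma(A)$ whose coefficient vectors form an $\eta$-net in $\ell_1$, with $\ln|\mathcal H|\lesssim1$. Apply Lemma 1 to $A\cup B$. Call $h\in Z(B)$ a witness for $u$ if
$$[h'-h,\;2u-h-h']\le5\eta^2\qquad\text{for all }h'\in\mathcal H.$$
Flag the scores that have no witness.

Let $u$ be admissible, and put $a=\|f_u-f_h\|$ and $a'=\|f_u-f_{h'}\|$. The inner product being estimated is $a^2-a'^2$. By (6), the error is at most $2\eta(a+a')+\eta^2$.

If $a\le\eta$, the estimate is at most $4\eta^2+2\eta a'-a'^2\le5\eta^2$, which proves soundness. If $h$ is a witness, then $(a-\eta)^2\le(a'+\eta)^2+6\eta^2$, so $a\le a'+5\eta$. Passing from $\mathcal H$ to $Z_\Gamma(A)$ costs another $\eta$. □

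Call $u\in\mathcal W$ a *grid score* if it is supported in one block and its entries are multiples of $\eta/2$.

**Lemma 4 (block check).** *In stage $(s,i)$ there is a check, using $\lesssim n^*$ sweeps, that with probability at least $1-\delta_0$ is sound and flags every light grid score $u$ with $\mathrm{dist}(u,Z(B))>\eta/2$.*

*Proof.* Fix a block. A *measurement* at $x$ consists of one case under the block's policy and one reading of each score in $B$. For every grid score $u$ in the block and every $h\in Z(B)$, it gives an unbiased estimate in $[-1,1]$ of
$$r(x)=\big(f_u(x)-f_h(x)\big)/(k+1).$$
If $u$ is admissible, the variance $v(x)\le1$ of this estimate satisfies $\|v\|\le43K\nu\lesssim2^{-i}$.

Let $\theta=\tau/(2c_1(k+1)\sqrt L)$ for a large absolute constant $c_1$. A *trial* has two parts. All contexts in it are drawn independently and uniformly.

(a) Draw $4^i$ contexts. At each, form two independent averages $Y,Y'$ of $n_0$ measurements. Raise an alarm if $\sum YY'\ge\theta^2$.

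(b) For each power of two $\lambda\in[1,\theta^{-2}]$, draw $4^i\lambda$ contexts and average $O(L/(\lambda\theta^2))$ measurements at each. Raise an alarm if some average has absolute value at least $\frac34\sqrt\lambda\,\theta$.

Let $S=\sum r(x)^2$ over the draws in (a). Given these draws, $\sum YY'$ has mean $S$ and variance at most $2S/n_0+\sum v(x)^2/n_0^2$. Moreover, $\mathbb E\sum v(x)^2=4^i\|v\|^2\lesssim1$. By the inequalities of Markov, Chebyshev and Hoeffding, some $n_0\lesssim\theta^{-2}$ ensures both of the following with probability at least $0.9$:

- in (a), $|\sum YY'-S|\le(S+\theta^2)/4$;
- in (b), every average is within $\sqrt\lambda\,\theta/4$ of its mean.

*Small residuals.* On this event, an alarm requires $S\ge\theta^2/2$ in (a), or a draw with $r(x)^2\ge\lambda\theta^2/4$ in (b). By Markov's inequality, the alarm probability is at most $0.1+O(L)\,4^i\|r\|^2/\theta^2$. This is at most $1/4$ when $\|r\|\le2^{-i}\theta/(c_1\sqrt L)$.

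*Large residuals.* Suppose $\|r\|\ge c_1\sqrt L\,2^{-i}\theta$. One of the $O(L)$ ranges $r^2<\theta^2$ and $\lambda\theta^2\le r^2<2\lambda\theta^2$ contributes at least $100\cdot4^{-i}\theta^2$ to $\|r\|^2$.

If it is the first range, its contribution to $S$ is a sum of independent terms in $[0,\theta^2]$ with total mean at least $100\theta^2$. Then $S\ge2\theta^2$ with probability at least $0.95$. Otherwise, the range contains a fraction at least $50/(4^i\lambda)$ of the contexts, and (b) draws one with probability at least $0.95$. In both cases the alarm probability is at least $3/4$.

The logarithm of the number of pairs $(u,h)$ in a block is $\lesssim s2^{-i}$. Hence $\lesssim s2^{-i}$ trials per block make all majority votes correct, for admissible $u$ in the two cases above, with probability at least $1-\delta_0/2$. Flag $u$ if every $h$ has a majority of alarms. The two thresholds correspond to $\|f_u-f_h\|\le\eta/(2c_1^2L)$ and $\|f_u-f_h\|\ge\eta/2$. This gives both claims when $c_0\ge2c_1^2$.

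There are $\lesssim G$ trials, each using $\lesssim4^i/\tau^2$ cases. By (5), the total is $\lesssim M/\tau^2$. Each draw requests $\lesssim1/\tau^2$ cases from a uniform context. By Bernstein's inequality, every context supplies $\lesssim n^*$ cases with probability at least $1-\delta_0/2$. □

The last lemma is used only in the analysis. It moves a score exactly onto a random half of the blocks, apart from a few exceptional blocks.

**Lemma 5 (halving).** *Let $u=\sum_Iu_I$ be a fixed score, split into its restrictions to disjoint blocks. Retain each block independently with probability $1/2$. With probability at least $1-3\delta_0$, there is a score $u'$, supported on the retained part of the support of $u$, such that*
$$|u'|\le\tfrac12\big(1+\tfrac1L\big)|u|,\qquad f_u=2\big(1+\tfrac1L\big)f_{u'}+\sum_Ic_If_{u_I},\qquad\sum_I|c_I|\le\Gamma_0 .$$

*Proof.* Write $f_I=f_{u_I}$. Choose Euclidean coordinates on their span in which $\sum_If_If_I^\top$ is the identity, and let $|\cdot|_2$ be the corresponding norm. Then $|f_I|_2\le1$ and $\sum_I|f_I|_2^2\le K$.

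Remove a spanner of the remaining vectors $t_0$ times. Then remove the $t_0$ remaining blocks with largest $|u_I|$, or all of them if fewer remain. Let $H$ be the set of removed blocks, so $|H|\le(K+1)t_0$.

For $I\notin H$, averaging over the $t_0$ spanners expresses $f_I$ with coefficients of squared $\ell_2$-norm at most $K/t_0$. In our coordinates this implies $|f_I|_2^2\le K/t_0$. Also $|u_I|\le|u|/t_0$.

Let $\sigma_I=1$ if $I$ is retained and $\sigma_I=-1$ otherwise. Let $R$ be the set of retained blocks outside $H$, and put
$$g=-\sum_{I\notin H}\sigma_If_I,\qquad\Sigma=\sum_{I\in H}f_If_I^\top+2\sum_{I\in R}f_If_I^\top=\mathrm{Id}+\sum_{I\notin H}\sigma_If_If_I^\top .$$
Independence gives
$$\mathbb E|g|_2^2\le K,\qquad\mathbb E\|\Sigma-\mathrm{Id}\|_F^2\le\frac{K^2}{t_0},\qquad\mathrm{Var}\sum_{I\in R}|u_I|\le\frac{|u|^2}{4t_0}.$$
With probability at least $1-3\delta_0$, therefore, $|g|_2\le\sqrt{K/\delta_0}$, $\Sigma\succeq\frac12\mathrm{Id}$, and $\sum_{I\in R}|u_I|\le\frac12(1+1/L)|u|$.

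Set $z_I=f_I^\top\Sigma^{-1}g$. Then $|z_I|\le2\sqrt{K/\delta_0}$ on $H$, and $|z_I|\le2K/\sqrt{t_0\delta_0}=1/L$ on $R$. Expanding $g=\Sigma\Sigma^{-1}g$ gives
$$f_u=\sum_Hf_I+2\sum_Rf_I+g=\sum_H(1+z_I)f_I+2\sum_R(1+z_I)f_I .$$
Take $u'=(1+1/L)^{-1}\sum_R(1+z_I)u_I$. Take $c_I=1+z_I$ on $H$ and $c_I=0$ elsewhere. □

*Proof of Theorem 2.* We first analyze one run of Algorithm 3.

**Splitting policies by scale.** Choose contexts $x_1,x_2,\dots$ whose vectors $(p_\ell(x))_\ell$ form a spanner. Then $p_\ell(x)\le\sum_jp_\ell(x_j)$, so $\sum_{\ell\in\pi}\|p_\ell\|\le K$ for every policy.

Assign each item the largest scale $s$ at which it lies in a block of $R_{s,0}$ and satisfies $\|p_\ell\|\le K/s$. Scale 1 always qualifies. A policy has at most $4s$ items of scale $s$. Indeed, fewer than $2s$ of its items fail each of the two conditions at scale $2s$, and the claim is trivial if $2s>M$.

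Fix a spanner $\pi_1,\pi_2,\dots$ of the functions $x\mapsto V_x(\pi)$. Split the indicator of each $\pi_j$ by scale. This gives at most $KL$ scores, none of which depends on the algorithm's randomness.

**Following one score through the stages.** Let $u_0$ be one of these scores, of scale $s$. Apply Lemma 5 successively to the halvings $R_{s,i}\to R_{s,i+1}$, obtaining $u_1,\dots,u_L$. This is legitimate because $u_i$ is determined before the next halving. We have
$$|u_i|\le4s(1+1/L)^i2^{-i}\le11s2^{-i},\qquad m(u_i)\le|u_i|K/s\le11K2^{-i}.$$
Thus $u_L=0$. Moreover, $u_i$ and its restrictions to blocks are light members of the family of stage $(s,i)$.

Rounding a restriction towards zero onto the grid keeps it light and changes its function $f$ by at most $\eta/2$. By Lemmas 2 and 4, each restriction is within $\eta$ of $Z(E_{s,i})$.

Put $e_i=\mathrm{dist}(u_i,Z(B_{s,i}))$. The identity in Lemma 5 places $u_i$ within $2(1+1/L)e_{i+1}+\Gamma_0\eta$ of $Z_\Gamma(E_{s,i}\cup B_{s,i+1})$. Lemmas 2 and 3 now give
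$$e_i\le2(1+1/L)\,e_{i+1}+(\Gamma_0+6)2^{-i}\tau,\qquad e_L=0 .$$
Consequently $e_0\le3L(\Gamma_0+6)\tau$.

**The final stage.** By the spanner property, the indicator of every policy is within $3KL^2(\Gamma_0+6)\tau$ of $Z_\Gamma(\bigcup_sB_{s,0})$. Every score is light in the final stage, so Lemmas 2 and 3 give
$$\|V(\pi)-f_{h(\pi)}\|\le27KL^2\Gamma_0\tau=\frac{\epsilon}{2\sqrt K}\qquad\text{for all }\pi.$$
By (1), the function $\max_\pi|V(\pi)-f_{h(\pi)}|$ has norm at most $\epsilon/2$.

The sampling error in step 3 is at most $\sum_{a\in B}|\xi_a|$ for every policy, where $\xi_a$ is the error of the sample mean of $a$. The squared norm of this sum has expectation at most $\delta_0\epsilon^2/4$. Except with further probability $\delta_0$, therefore,
$$\big\|\max_\pi|\hat V(\pi)-V(\pi)|\big\|\le\epsilon.\tag{8}$$

**Cost and probability.** The argument uses $O(kL^2)$ events, each failing with conditional probability at most $3\delta_0$. Thus (8) holds with probability at least $3/4$. The run uses $\lesssim n^*\lesssim(1+M/C)/\epsilon^2$ sweeps. Any run that exceeds this budget is stopped and returns zero.

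The left side of (8) is a norm on tables. Make $O(\ln(2/\delta))$ independent runs, and return a table within $2\epsilon$ of more than half of them. Its error is at most $3\epsilon$ with probability at least $1-\delta$.

Finally, choose $9\epsilon^2=\Lambda(1+M/C)/n$. If $\epsilon\ge1$, the zero table suffices. Otherwise the number of sweeps is at most $n$ when $c$ is large enough. □

Theorem 2 also covers continuous contexts under the smoothness condition of Xu et al.

**Corollary.** *Let contexts be uniform on $[0,1]^W$, let Assumption R hold, and let $V_x(\pi)$ be $\alpha$-Hölder in $x$, uniformly in $\pi$. Treat $W$, $\alpha$ and the Hölder constant as fixed. Then an expected number*
$$\mathrm{poly}\big(K,\log(M/(\epsilon\delta))\big)\,\frac{\epsilon^{-W/\alpha}+M}{\epsilon^2}$$
*of cases suffices to find context-specific policies whose average excess cost is $O(\epsilon)$ with probability at least $1-\delta$.*

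*Proof.* Divide the cube into $C=O(\epsilon^{-W/\alpha})$ equal cells on which every $V_x(\pi)$ varies by at most $\epsilon$. Averaging within cells preserves Assumption R. A sweep takes $O(C\log2C)$ arrivals in expectation. Apply Theorem 2 and minimize $\hat V$ in each cell. □

### Lower bounds

The optimality of Theorem 1 follows from a standard bound. Consider a bandit problem with $S$ equally likely observed situations and $A\ge2$ Bernoulli arms, one of which is slightly better in each situation. Its minimax regret is $\Omega(\min\{T,\sqrt{SAT}\})$ (Auer et al. 2002; Lattimore and Szepesvári 2020).

Taking the situations to be the results of one free test gives $M=\Theta(SA)$ and one group. Taking them to be the contexts, with two diagnoses, gives two groups. For $K\ge2$, the worst-case regret is therefore $\Omega(\min\{T,\sqrt{(C+M)T}\})$.

We next show that transfer must take place during exploration. Call a method *local* if, given a shared random seed, the policies it runs in a context depend only on earlier cases from that context. Its final output may use all the data.

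**Proposition.** *There are problems with $K=2$ and $C=\Theta(M)$ on which any local method needs $\Omega(M^{1/4})$ sweeps to guarantee expected average excess cost at most $1/8$. By Theorem 2, $\mathrm{polylog}(M)$ sweeps suffice for an unrestricted method.*

*Proof.* Take one free test with $D$ equally likely results, $D$ diagnoses, and $C=D^2$ contexts. We may assume that the test is always performed. Independently and uniformly, draw a diagnosis $a_o$ and a sign $\sigma_o$ for each result $o$, and a sign $z_x$ for each context. Given $o$, diagnosis $a_o$ costs $(1+z_x\sigma_o)/2$, and every other diagnosis costs a fair random bit. The optimal cost has mean $1/4$.

Suppose the method uses $n\le D/2$ sweeps. Call a case a *hit* if its diagnosis is $a_o$. Fix a context, and let $H_t$ count the hits among its first $t$ cases.

Condition on the seed and on that context's past, including which cases were hits. For a result without a hit, $a_o$ is uniform on at least $D/2$ diagnoses. The next case is therefore a hit with probability at most $(H_t+2)/D$. It follows that
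$$\mathbb EH_n\le2(e^{n/D}-1)\le\frac{4n}D,\qquad\mathbb E(H_n-1)_+\le\frac{3n}D\,\mathbb EH_n\le\frac{12n^2}{D^2}.$$

Given the seed and $\Theta=(a_o,\sigma_o)_o$, the records of different contexts are independent. Compare each with the record obtained when all costs are fair bits. Averaged over $z_x$, the likelihood ratio is at most $2^{(H_n-1)_+}$. The mutual information between $\Theta$ and all the data is thus at most $12n^2$.

Let $Y$ count the results $o$ that a given context's output policy maps to $a_o$. If the output were independent of $\Theta$, we would have $\ln\mathbb Ee^Y\le2$. The Donsker–Varadhan inequality therefore gives $\mathbb EY\le12n^2+2$.

The output policy costs at least $1/2-Y/(2D)$. An expected excess of at most $1/8$ requires $12n^2+2\ge D/4$. Since $M=\Theta(D^2)$, the claim follows. □

## Conclusion

For a fixed number of patient populations, the minimax regret of learning context-specific diagnostic policies is $\sqrt{(C+M)T}$ up to logarithmic factors, once $T\ge C+M$. No separation between populations is needed. The additive sample complexity does require that discoveries in one context guide exploration in the others.

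The guarantees are statistical. The algorithms use exhaustive search, and the exponents of $K$ and the logarithm are large. We leave open the optimal dependence on $K$, efficient computation, actions that change the patient, and $\sqrt T$ regret under Assumption R alone.
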